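# THE PRICE OF CERTIFICATION WITHOUT EXPANSIONS: WHAT MIXING PRESERVES, AND WHERE THE CLIQUE SIZE COMES FROM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dependency graph tells a sequential tester which pieces of evidence may safely be multiplied. Anonymous (2026) shows that this gains a factor $\alpha(D)$, the independence number, in growth rate. On cliques of $r$ noisy copies of a hidden bit, it also loses a factor that tends to $r$ as the copies become independent. The gain follows from the strong law and a counting argument. The loss is the analytic part, and was proved by expanding two divergences and evaluating a Binomial Fisher information. We give a simpler proof. Given the hidden bit, relative entropy is *exactly* additive over the copies, and one mean-value identity transfers this additivity to the observed mixtures. No divergence is evaluated and no remainder is estimated. The conclusion is also stronger: at every noise level $0<\theta<1/2$, the loss is within a factor $((1-\theta)/\theta)^{r+1}$ of $r$, whatever the two hypotheses. Finally, an example shows that the loss can exceed its limit $r$.

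## 1 INTRODUCTION

An auditor who watches many data streams wants to stop as soon as the evidence is sufficient. Testing by betting permits this. If the auditor's wealth $M_t$ is a non-negative supermartingale under the null $P$, with $M_0=1$, then Ville's inequality (Ville, 1939) gives, for every level $\gamma\in(0,1)$,

$$P\big(\exists\,t:\ M_t\ge 1/\gamma\big)\le\gamma. \tag{1}$$

Valid tests are then compared by how quickly their wealth grows under an alternative.

Anonymous (2026), which we call the *source paper*, obtains (1) for dependent streams by multiplying evidence only over independent sets of a dependency graph. It identifies its contribution as the two-sided ledger of its Corollary 9, which joins a gain (its Theorem 7) to a price (its Theorem 8). We take this ledger, including both theorems, as its main result and prove all of it.

The work lies in the limit of the price. The source proof reduces a clique to a mixture of Binomials and expands the marginal divergence to second order. It then approximates the joint divergence by a $\chi^2$ sum, differentiates the Binomial law in its parameter, and inserts the Fisher information. The number $r$ emerges when the two leading coefficients are divided. We obtain it directly, as the number of terms in the logarithm of a product.

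**Contributions.**

1. **One comparison replaces the expansions** (§4). Mixing two nearby laws multiplies their divergence by the squared difference of the weights, up to their likelihood ratio (Lemma 2). Using this for $r$ copies and for one copy proves the limit.
2. **A bound at every noise level** (§4). The same argument gives an explicit two-sided inequality, uniform in the hypotheses (Theorem 3). It needs neither binary observations nor symmetric noise (Remark 4).
3. **The limit can be overshot** (§5). The price need not be monotone or bounded by $r$ (Proposition 6).

The counting argument for the gain (§3) is classical. We include it for completeness and do not claim to shorten it.

## 2 SETUP

Let $D$ be a graph on a set $V$ of $n$ streams. Write $\mathcal I(D)$ for its independent sets and $\alpha(D)$ for their largest size. A *fractional colouring* gives the independent sets weights $w_I\ge0$ with $\sum_{I\ni v}w_I\ge1$ for every $v$. The least possible total weight is $\chi_f(D)$.

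**Certified products.** Under the null and given the past, disjoint vertex sets joined by no edge are assumed to carry independent observations. A *local factor* $b_v\ge0$ is a fixed bounded function of the observation at $v$ whose conditional null mean is at most $1$. Write $b_{v,t}$ for its value in round $t$. The *certified product* over $I\in\mathcal I(D)$ and the *cumulative mean* are

$$M_T^I=\prod_{t\le T}\prod_{v\in I}b_{v,t},\qquad \bar M_T=\frac1n\sum_{v\in V}\prod_{t\le T}b_{v,t}.$$

The factors indexed by $I$ are conditionally independent, so $M^I$ is a null supermartingale. So is $\bar M$, being an average of singleton products. Both therefore satisfy (1).

**Rates.** Under the alternative $Q$, rounds are i.i.d. The *rate* of a wealth process is the almost-sure limit of $T^{-1}\log M_T$. We put $g_v=\mathbb E_Q\log b_v$, and $\mathrm{KL}(G\|F)=\sum_xG(x)\log\big(G(x)/F(x)\big)$ for laws on a finite set.

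## 3 WHERE THE GAIN COMES FROM

**Theorem 1** (The multiplier; Theorem 7 of the source paper)**.** *For given local factors, the largest rate of a certified product is $\max_{I\in\mathcal I(D)}\sum_{v\in I}g_v$. If $g_v=g>0$ for all $v$, this is $\alpha(D)g$. Every graph satisfies $n/\chi_f(D)\le\alpha(D)$. Equality holds for vertex-transitive graphs and fails for stars with $n\ge3$.*

The first assertion is the strong law of large numbers. The comparison with $\chi_f$ counts weighted incidences between vertices and independent sets in two ways (Appendix A.1).

## 4 WHERE THE PRICE COMES FROM

### 4.1 What mixing preserves

**Lemma 2** (Mixture comparison)**.** *Let $F_0,F_1$ be strictly positive laws on a finite set with $\Lambda^{-1}\le F_1/F_0\le\Lambda$, and put $F_u=(1-u)F_0+uF_1$. For all $p,q\in[0,1]$,*

$$\mathrm{KL}(F_q\|F_p)=c\,(q-p)^2\,\mathrm{KL}(F_1\|F_0)\qquad\text{for some }c\in[\Lambda^{-1},\Lambda]. \tag{2}$$

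*Proof sketch.* Relative entropy is a sum of squared differences of probabilities, each divided by twice an intermediate probability. Mixing multiplies every numerator by $(q-p)^2$ and changes every denominator by a factor at most $\Lambda$. The full proof is in Appendix A.2. □

### 4.2 Corrupted cliques

Let $D$ consist of $m$ disjoint cliques of size $r$. Independently across cliques and rounds, each clique draws a hidden bit $Y$, distributed as $\mathrm{Bern}(p)$ under $P$ and $\mathrm{Bern}(q)$ under $Q$, with $p\ne q$. Each member reports $Y$, flipped independently with probability $\theta\in[0,1/2)$. When $\theta=0$ we require $0<p<1$, since otherwise both divergences below are infinite and their ratio is undefined.

Given $Y=0$ or $Y=1$, a report has law $f_0=\mathrm{Bern}(\theta)$ or $f_1=\mathrm{Bern}(1-\theta)$ respectively. Define the law of $k$ reports when $Y\sim\mathrm{Bern}(u)$, and the corresponding divergence, by

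$$F^{(k)}_u=(1-u)f_0^{\otimes k}+uf_1^{\otimes k},\qquad K_k=\mathrm{KL}\big(F^{(k)}_q\,\big\|\,F^{(k)}_p\big).$$

Put $\tilde u=\theta+(1-2\theta)u$, and let $S$ be the sum of a clique's reports. As in the source proof, the best certified product on this family is optimised over the local factors as well as the independent set.

**Theorem 3** (The price; contains Theorem 8 of the source paper)**.** *The rate per clique is $K_1=\mathrm{KL}(\mathrm{Bern}(\tilde q)\|\mathrm{Bern}(\tilde p))$ for the best certified product, and $K_r=\mathrm{KL}(Q_S\|P_S)$ for the joint likelihood ratio. The price $\Pi(\theta,r)=K_r/K_1$ equals $1$ at $\theta=0$. For $0<\theta<1/2$,*

$$r\,L^{-(r+1)}\le\Pi(\theta,r)\le r\,L^{r+1},\qquad L=\frac{1-\theta}{\theta}. \tag{3}$$

*In particular, $\Pi(\theta,r)\to r$ as $\theta\uparrow1/2$.*

*Proof sketch.* Before mixing, the ratio is exactly $r$, because $\mathrm{KL}(f_1^{\otimes r}\|f_0^{\otimes r})=r\,\mathrm{KL}(f_1\|f_0)$. By Lemma 2, mixing multiplies both divergences by $(q-p)^2$, up to factors $L^r$ and $L$. The full proof is in Appendix A.3. □

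*Remark 4.* Since (3) does not involve $p$ or $q$, it gives $\Pi/r\to1$ whenever $r(1-2\theta)\to0$, even if the clique size and the hypotheses vary. The argument also allows member $i$ to have its own channel, with strictly positive output laws on a finite alphabet and likelihood ratio in $[L_i^{-1},L_i]$. Apply Lemma 2 to the product channel and to each member. The joint divergence is then within a factor $(\max_iL_i)\prod_iL_i$ of the sum of the marginal divergences.

**Corollary 5** (The ledger; Corollary 9 of the source paper)**.** *On corrupted cliques, take the marginal likelihood ratios as local factors. The cumulative mean, the best certified product and the joint likelihood ratio have respective rates*

$$K_1,\qquad \alpha(D)\,K_1,\qquad \Pi(\theta,r)\,\alpha(D)\,K_1,$$

*where $\alpha(D)=m=n/r$, $\Pi(0,r)=1$ and $\lim_{\theta\uparrow1/2}\Pi(\theta,r)=r$.*

## 5 THE CLIQUE SIZE IS A LIMIT, NOT A CEILING

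The source paper summarises its ledger by saying that certification costs "up to a factor $r$". What it proves, and what Corollary 5 recovers, is that the cost tends to $r$. The phrase cannot be read as a bound for all parameters.

**Proposition 6** (Overshoot)**.** *For $q=1/2$ and all sufficiently small $p>0$, we have $\Pi(1/4,2)>2$. For these hypotheses the price is not monotone in $\theta$.*

Appendix A.5 gives the calculation. Some factor larger than $1$ is thus necessary on the right of (3).

## 6 RELATED WORK

The graph-certified construction, the corrupted-clique family and the ledger are due to Anonymous (2026), whose proof is the only earlier one we know. Products and averages of e-values are studied by Vovk & Wang (2021). Log-optimality of the likelihood ratio is classical; see Grünwald et al. (2024). Our proof of Theorem 1 follows the source paper, with its citation for the vertex-transitive case replaced by the standard symmetry argument (see Scheinerman & Ullman, 1997). The identification of the two rates and the case $\theta=0$ also follow the source paper.

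The ideas behind Lemma 2 are standard in information theory. Sason & Verdú (2016) compare divergences through their non-negative integrands, and bound relative entropy against $\chi^2$ when the likelihood ratio is bounded. Nishiyama & Sason (2020) express relative entropy as an integral of $\chi^2$ divergences along a segment of mixtures. Nielsen & Nock (2017) treat relative entropy between mixtures with fixed components as a Bregman divergence in the weights. We use none of these results, and claim no novelty for the scalar identity (4). Our contribution is to compare the observed mixtures with their *product components*, for which the desired ratio is exact.

## 7 DISCUSSION AND LIMITATIONS

The factor $r$ comes from independence given the hidden bit. The Binomial law and the value of its Fisher information play no part in it. The bound (3) pays for this generality by using a worst-case likelihood ratio: it is accurate only when $r(1-2\theta)$ is small, and we do not claim that its exponent is sharp. Like the source theorems, our statements concern fixed certified products. They do not assert optimality among all valid tests.

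## REPRODUCIBILITY STATEMENT

Appendix A proves each theorem, lemma, corollary and proposition without using any result of the source paper. Its outside tools are the strong law of large numbers, Jensen's inequality and the mean value theorem for integrals. No step relies on simulation.

## AI USE STATEMENT

The text and proofs were produced by an AI system. The proofs have not been formally verified.

## REFERENCES

Anonymous. Graph-certified anytime-valid testing: What a dependency graph buys, and what certification costs. Submission to ICLR 2027, 2026.

Peter Grünwald, Rianne de Heide, and Wouter M. Koolen. Safe testing. *Journal of the Royal Statistical Society: Series B*, 86(5), 2024.

Frank Nielsen and Richard Nock. On $w$-mixtures: Finite convex combinations of prescribed component distributions. *arXiv:1708.00568*, 2017.

Tomohiro Nishiyama and Igal Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy*, 22(5):563, 2020. arXiv:2004.11197.

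Igal Sason and Sergio Verdú. $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 62, 2016. arXiv:1508.00335.

Edward R. Scheinerman and Daniel H. Ullman. *Fractional Graph Theory*. Wiley, 1997.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Vladimir Vovk and Ruodu Wang. E-values: Calibration, combination and applications. *The Annals of Statistics*, 49(3):1736–1754, 2021.

## A PROOFS

### A.1 Proof of Theorem 1

By the strong law, $M^I$ has rate $\sum_{v\in I}g_v$. Maximising over $I$ gives both rate formulas. Every fractional colouring satisfies

$$n\le\sum_v\sum_{I\ni v}w_I=\sum_I|I|\,w_I\le\alpha(D)\sum_Iw_I,$$

so $n/\chi_f(D)\le\alpha(D)$. If $D$ is vertex-transitive, every vertex belongs to the same number $N\ge1$ of maximum independent sets. Giving each of these sets weight $1/N$ makes both inequalities equalities.

For a star with $n\ge3$, no independent set contains both ends of an edge, so $\chi_f(D)\ge2$. Hence $n/\chi_f(D)\le n/2<n-1=\alpha(D)$. □

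### A.2 Proof of Lemma 2

For $a,b>0$, the mean value theorem for integrals gives

$$\varphi(a,b):=a\log\frac ab-a+b=\int_b^a\frac{a-t}{t}\,dt=\frac{(a-b)^2}{2\xi} \tag{4}$$

for some $\xi$ between $a$ and $b$. Fix $x$. Since $F_q-F_p=(q-p)(F_1-F_0)$, two uses of (4) give

$$\varphi\big(F_q(x),F_p(x)\big)=\frac{\xi'}{\xi}\,(q-p)^2\,\varphi\big(F_1(x),F_0(x)\big).$$

Both $\xi$ and $\xi'$ lie between $F_0(x)$ and $F_1(x)$, so $\xi'/\xi\in[\Lambda^{-1},\Lambda]$. Summing over $x$ proves (2), because $\varphi\ge0$ and $\sum_x\varphi(G(x),F(x))=\mathrm{KL}(G\|F)$ for positive laws $F,G$. □

### A.3 Proof of Theorem 3

**The price.** At $\theta=0$ all reports equal $Y$, so $K_r=K_1=\mathrm{KL}(\mathrm{Bern}(q)\|\mathrm{Bern}(p))\in(0,\infty)$.

For $0<\theta<1/2$, put $\kappa=\mathrm{KL}(f_1\|f_0)>0$. The ratio $f_1^{\otimes k}/f_0^{\otimes k}$ lies in $[L^{-k},L^k]$. Its logarithm is a sum of $k$ terms, each of mean $\kappa$ under $f_1^{\otimes k}$. Lemma 2 therefore gives

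$$K_k=c_k\,(q-p)^2\,k\kappa,\qquad c_k\in[L^{-k},L^k].$$

Thus $\Pi(\theta,r)=r\,c_r/c_1$, which proves (3). As $\theta\uparrow1/2$ we have $L\to1$, so $\Pi(\theta,r)\to r$.

**The two rates.** One report has law $F_u^{(1)}=\mathrm{Bern}(\tilde u)$. Let $\ell=F^{(1)}_q/F^{(1)}_p$. For any local factor $b$, Jensen's inequality gives

$$\mathbb E_Q\log b-K_1=\mathbb E_Q\log(b/\ell)\le\log\mathbb E_Q[b/\ell]\le\log\mathbb E_P\,b\le0,$$

with equality for $b=\ell$. Since $\alpha(D)=m$, the best certified rate is $mK_1$ by Theorem 1.

The joint likelihood ratio factorises over cliques and rounds, so its rate is $mK_r$ by the strong law. Both mass functions of a clique are constant on each level set of $S$. Grouping the terms of $K_r$ by the value of $S$ therefore gives $K_r=\mathrm{KL}(Q_S\|P_S)$. □

### A.4 Proof of Corollary 5

Each of the $n$ single-stream wealths has rate $K_1$. Their mean lies between their minimum and their maximum, so it too has rate $K_1$. By Theorem 3 the other two rates are $mK_1$ and $mK_r=\Pi(\theta,r)\,mK_1$, and $\Pi$ has the stated endpoint values. □

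### A.5 Proof of Proposition 6

Take $r=2$, $\theta=1/4$, $q=1/2$ and, at first, $p=0$. Then $\tilde p=1/4$, $\tilde q=1/2$, $P_S=(9,6,1)/16$ and $Q_S=(5,6,5)/16$. Hence

$$K_1=\tfrac12\log\tfrac43,\qquad K_2=\tfrac58\log\tfrac53,\qquad 8(K_2-2K_1)=\log\frac{5^5\,3^3}{4^8}=\log\frac{84375}{65536}>0.$$

All outcome probabilities are positive, so $K_1$ and $K_2$ are continuous in $p$, and $\Pi(1/4,2)>2$ persists for small $p>0$. For such $p$, Theorem 3 gives $\Pi(0,2)=1$ and $\Pi(\theta,2)\to2$ as $\theta\uparrow1/2$, which rules out monotonicity. □
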